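\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Context Vectors Flip Half the Dimensions,\\ up to a Dimension-Free Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assylbekov and Takhanov argued that if word vectors are Gaussian and context vectors are their images under an orthogonal map, then this map is a reflection in approximately half of the $d$ dimensions. We prove a quantitative theorem that assumes no linear relation between the two embeddings. Under an isotropic prior, symmetry of the context window forces such a relation. If its condition number is $\kappa$, the number of flipped dimensions is within $O(\sqrt{1+\ln\kappa})$ of $d/2$, whatever the dimension and the vocabulary size. For even $d$ it is \emph{exactly} $d/2$ with posterior probability at least $1-(\kappa-1)/(2\sqrt\kappa)$. The first bound has the optimal order as $\kappa\to\infty$, and the second is asymptotically sharp as $\kappa\to1$. A second theorem gives dimension-free bounds for a random orthogonal map and arbitrary word vectors. As an application, we determine which sign masks can tie the weights of the skip-gram model without loss.
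\end{abstract}

\section{Introduction and Main Results}
Models of the word2vec family learn two embeddings of the same vocabulary. If one of them is a known function of the other, half of the parameters can be removed, so it is useful to know what this function is. \citet{AT} proposed that it changes the signs of about half of the coordinates. In this paper we identify a mechanism that produces the one half, and we find how accurate it is.

\medskip\noindent\textbf{Notation}: Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mb A^*$ for the conjugate transpose, and $\ii$ for the imaginary unit. A \emph{reflection in $l$ dimensions} is a symmetric orthogonal matrix with exactly $l$ eigenvalues equal to $-1$. For an invertible symmetric $\mb S$ we put $|\mb S|=(\mb S^2)^{1/2}$ and $\sign\mb S=\mb S|\mb S|^{-1}$; the latter is a reflection. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

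\medskip
Each word $i\in\{1,\ldots,n\}$ has a word vector $\mb w_i\in\R^d$ and a context vector $\mb c_i\in\R^d$ \citep{Mik}, where $n>d\ge2$. The unigram probabilities $p_1,\ldots,p_n$ are fixed and positive, and need not follow Zipf's law. Let $\bar{\mb w}=\sum_ip_i\mb w_i$ and $\bar{\mb c}=\sum_ip_i\mb c_i$. Let $\mb W$ and $\mb C$ be the $n\times d$ matrices with rows $\sqrt{p_i}(\mb w_i-\bar{\mb w})^\top$ and $\sqrt{p_i}(\mb c_i-\bar{\mb c})^\top$, and let $T=\|\mb W\|_F^2+\|\mb C\|_F^2$ be the total variance. We always make the first of the following assumptions, together with \emph{one} of the other two.

\begin{assum}\label{as:model}
The context of a word $j$ is generated from
\[
p(i\mid j)=b_i\,e^{\mb w_j^\top\mb c_i}/Z_j,
\]
where $Z_j$ is the normalizer and the weights $b_i>0$ are arbitrary. They may depend on the vectors.
\end{assum}
\noindent The model of \citet{AT} is the case $b_i=p_i$. With a symmetric context window the co-occurrence probabilities $p_j\,p(i\mid j)$ are symmetric in $i$ and $j$, and so all the \emph{cycle defects}
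\begin{equation}
\Gamma_{ijk}=\ln\frac{p(j\mid i)\,p(k\mid j)\,p(i\mid k)}{p(i\mid j)\,p(j\mid k)\,p(k\mid i)}\label{eq:gamma}
\end{equation}
vanish. Nothing else is required of the vectors. Indeed, the $b_i$ can always be chosen to make $(p_i)$ stationary \citep{Sink}, and then $\Gamma=0$ implies symmetry by Kolmogorov's criterion. For $b_i=p_i$ it implies symmetry up to the factors $Z_j$, which \citet{AT} replace by $1$. We allow approximate symmetry and measure it by
\[
\varepsilon=\frac1T\Bigl(\frac d6\sum_{i,j,k}p_ip_jp_k\,\Gamma_{ijk}^2\Bigr)^{1/2}.
\]
On this scale, two uncorrelated isotropic clouds of equal variance have $\varepsilon=1/2$.

\begin{assum}\label{as:iso}
A priori the pairs $(\mb w_i,\mb c_i)\in\R^{2d}$ are independent, and each of them has a rotation-invariant density.
\end{assum}
\noindent The main example is that all $2n$ vectors are independent draws from $\mathcal N(\mb 0,\frac1d\mb I)$, which is the distribution that both embeddings have in \citet{AT}. A random scale for each word, in the spirit of \citet{Arora}, is also allowed. Context vectors are not assumed to be a function of word vectors.

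\begin{assum}\label{as:orth}
The word vectors are arbitrary fixed points whose affine span is $\R^d$, and $\mb c_i=\mb Q\mb w_i$, where a priori $\mb Q$ is uniformly (Haar) distributed on the orthogonal group.
\end{assum}
\noindent This keeps the orthogonal map of \citet{AT}, which was suggested by the measurements of \citet{PW}, and drops Gaussianity. Random word vectors independent of $\mb Q$ are covered by conditioning on them.

The closest earlier result is Theorem~1 of \citet{AT}. It assumes Gaussian word vectors, an orthogonal $\mb Q$ and smoothed Zipf frequencies, and concludes that approximately $d/2$ dimensions are flipped. It gives no error bound and specifies no prior for $\mb Q$. Some prior is needed, because every reflection, including $\mb Q=\mb I$, gives $\Gamma=0$, and their estimate $Z_j\approx1$ applies to every orthogonal $\mb Q$.\footnote{The arXiv version of their proof infers that the trace of $[\mb w_j^\top\mb Q\mb w_i]$ is near zero from the symmetry of its limiting spectral distribution. This matrix has rank at most $d$, so for fixed $d$ and $n\to\infty$ that distribution is the point mass at zero for every $\mb Q$. We do not use this step.} The claim can thus hold only for \emph{typical} context vectors, and we treat it in that form. Later work has studied the linguistic roles of the two halves \citep{Tez}, the invariances of embeddings \citep{Carr}, and the effect of negative eigenvalues of the co-occurrence statistics on tied and untied embeddings \citep{Kark}. We know of no earlier bound on the number of flipped dimensions.

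In random matrix theory, the number of negative eigenvalues of a Cauchy matrix was studied by \citet{Mar}. Bounded fluctuations of the number of eigenvalues in one component of a disconnected spectrum are known asymptotically, for analytic potentials \citep{Shch,BG}. Our bounds are non-asymptotic and hold conditionally on the singular values. Sums over the signs of eigenvalues were used by \citet{BL} and \citet{BF} to find the law of the singular values, whereas we need the law of the signs. Two tools are borrowed from other areas: singular value decay under displacement structure \citep{BT}, and the reflection of height functions \citep{CP}.

To state the main result, we fit a symmetric matrix $\mb S$ to the vectors by total least squares. That is, we minimize
\[
\Delta(\mb S)=\bigl\|(\mb C-\mb W\mb S)(\mb I+\mb S^2)^{-1/2}\bigr\|_F^2,
\]
the $p$-weighted mean squared distance from the points $(\mb w_i-\bar{\mb w},\mb c_i-\bar{\mb c})$ to the graph of $\mb S$. We also use the Zolotarev numbers
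\[
\zeta_r(\kappa)=\inf_f\frac{\sup_{x\in[1,\kappa]}|f(x)|}{\inf_{x\in[-\kappa,-1]}|f(x)|},
\]
where $f$ ranges over ratios of polynomials of degree at most $r$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:model} and~\ref{as:iso}, almost surely $\Delta$ has a unique symmetric minimizer $\mb S$, and $\mb S$ is invertible. Let $L$ be the number of its negative eigenvalues, let $s_1<\dots<s_d$ be its singular values, and let $\kappa=s_d/s_1$.
\begin{enumerate}
\item[(a)] The residual satisfies $\Delta(\mb S)\le\varepsilon T$.
\item[(b)] Conditionally on $\Gamma$, $T$ and $s_1,\ldots,s_d$, for all $t>0$,
\begin{align}
\Pr\left(|L-d/2|\ge1\right)&\le\frac{\kappa-1}{2\sqrt\kappa},\label{eq:exact}\\
\Pr\left(|L-d/2|\ge t\right)&\le2\exp\Bigl(-\frac{2t^2}{3+\ln\kappa}\Bigr).\label{eq:tail}
\end{align}
\item[(c)] Under the same conditioning, $L-d/2$ has the law of $B_0+\sum_r(B_r-B_r')$, where $r$ runs over the positive integers among $d-1,d-3,\ldots$ and all the variables are independent. Here $B_0=0$ for even $d$, and $B_0$ is uniform on $\{\pm\frac12\}$ for odd $d$. The variables $B_r$ and $B_r'$ are Bernoulli with mean $\theta_r/(1+\theta_r)$, where $\theta_r$ is a function of $s_1,\ldots,s_d$ and
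\begin{equation}
\theta_r\le\sqrt{\zeta_r(\kappa)}.\label{eq:theta}
\end{equation}
\item[(d)] Conditionally on $\Gamma$ and $T$ alone, the law of $L$ depends only on $d$. As $d\to\infty$, the law of $\pi(L-d/2)/\sqrt{2\ln d}$ converges to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

Part (a) derives the linear relation from the symmetry of the window. When the residual vanishes, $\mb c_i-\bar{\mb c}=\mb S(\mb w_i-\bar{\mb w})$. The vectors $\mb w_i'=|\mb S|^{1/2}(\mb w_i-\bar{\mb w})$ and $\mb c_i'=|\mb S|^{-1/2}(\mb c_i-\bar{\mb c})$ then define the same model, with adjusted $b_i$, and
\[
\mb c_i'=(\sign\mb S)\,\mb w_i'.
\]
So each context vector is the reflection of its word vector in $L$ dimensions.

The orthogonality assumed by \citet{AT} corresponds to the limit $\kappa\to1$. In this limit \eqref{eq:exact} replaces ``approximately half'' by ``exactly half'', rounded if $d$ is odd. Orthogonality is far from necessary, however. For every even $d$, if $\kappa\le1.1$ then $L=d/2$ with probability above $0.95$, and if $\kappa\le100$ then $|L-d/2|\le4$ with probability above $0.99$. By (d), the error is of order $\sqrt{\ln d}$ even when nothing is known about $\kappa$. The bounds can be averaged over an event such as $\{\varepsilon\le\varepsilon_0,\ \kappa\le\kappa_0\}$, so they do not rely on any convention for conditioning on a null set.

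Our second result concerns a map that is exactly orthogonal.

\begin{theorem}\label{th:orth}
Let $d\ge3$, and let Assumptions~\ref{as:model} and~\ref{as:orth} hold. The number $\delta=\frac12\|\mb Q-\mb Q^\top\|$ is determined by $\Gamma$, and $\delta<1$ almost surely. Put $\tau=\delta/(1+\sqrt{1-\delta^2})$, and let $L$ be the number of dimensions flipped by $\mb R=\sign(\mb Q+\mb Q^\top)$.
\begin{enumerate}
\item[(a)] We have $\|\mb c_i-\mb R\mb w_i\|\le2\tau\|\mb w_i\|$ for every word $i$, and $(-1)^L=\det\mb Q$.
\item[(b)] Condition on $\Gamma$ and $\det\mb Q$. If $(-1)^l=(-1)^{l'}=\det\mb Q$ and $|l-d/2|\ge|l'-d/2|$, then
\begin{equation}
\Pr(L=l)\le\tau^{(l-d/2)^2-(l'-d/2)^2}\Pr(L=l').\label{eq:orth}
\end{equation}
Except with probability at most $\tau^2/(1-\tau^2)$, the integer $L$ is as close to $d/2$ as its parity permits, and in particular $|L-d/2|\le1$.
\item[(c)] For fixed word vectors and $0\le l\le d$,
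\[
\Pr\Bigl(L=l\Bigm|\max_{i,j,k}|\Gamma_{ijk}|\le\eta\Bigr)\asymp\eta^{\lfloor(l-d/2)^2\rfloor}\qquad\text{as }\eta\to0.
\]
Hence $L\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$ with conditional probability tending to one.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{th:main}}
We combine the two embeddings into one complex matrix $\mb V=\mb W+\ii\mb C$ and express $\mb S$ through it. Unitary transformations of $\mb V$ preserve both the prior and the cycle defects, which determines the law of $\mb S$. We then show that, given the singular values of $\mb S$, the signs of its eigenvalues are governed by a Cauchy matrix, whose spectrum can be bounded in terms of $\kappa$ alone.

\subsection{Symmetry forces a linear relation}
\begin{lemma}\label{lem:cycle}
Let $\mb D=\mb W\mb C^\top-\mb C\mb W^\top=-\im(\mb V\mb V^*)$. Then $\Gamma$ and $T$ are functions of $\mb V\mb V^*$, and $\varepsilon T=\sqrt{d/2}\,\|\mb D\|_F$.
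\end{lemma}
\begin{proof}
The difference between $\ln p(i\mid j)$ and $(\mb w_j-\bar{\mb w})^\top(\mb c_i-\bar{\mb c})$ is a function of $i$ plus a function of $j$. Such terms cancel in \eqref{eq:gamma}, so
\[
\Gamma_{ijk}=e_{ij}+e_{jk}+e_{ki},\qquad e_{ij}=D_{ij}/\sqrt{p_ip_j}.
\]
Because of the centering, $\sum_ip_ie_{ij}=\sum_jp_je_{ij}=0$. The cross terms in $\sum p_ip_jp_k\Gamma_{ijk}^2$ therefore vanish, and this sum equals $3\|\mb D\|_F^2$. Finally, $T=\Tr(\mb V\mb V^*)$.
\end{proof}

The real and imaginary parts of a symmetric unitary matrix commute, so such a matrix equals $\mb O\diag(e^{\ii\phi_1},\ldots,e^{\ii\phi_d})\mb O^\top$ with $\mb O$ real orthogonal. Consequently the Cayley transform
\[
\Om_{\mb S}=(\mb I+\ii\mb S)(\mb I-\ii\mb S)^{-1}
\]
is a bijection from real symmetric matrices onto symmetric unitary matrices without the eigenvalue $-1$. The eigenvalues of $\mb S$ are $\tan(\phi_a/2)$.

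\begin{lemma}\label{lem:fit}
Suppose that $\mb V^\top\mb V$ is invertible, with polar decomposition $\mb V^\top\mb V=\Om\mb H$, where $\Om$ is unitary and $\mb H$ is positive definite. Then $\Om$ is symmetric. If $-1$ is not an eigenvalue of $\Om$, then $\Delta$ has a unique symmetric minimizer $\mb S$. It is given by $\Om_{\mb S}=\Om$ and satisfies $\Delta(\mb S)\le\varepsilon T$.
\end{lemma}
\begin{proof}
Transposition gives $\mb V^\top\mb V=\Om^\top(\overline{\Om}\,\mb H^\top\Om^\top)$. This is again a polar decomposition, so $\Om^\top=\Om$ by uniqueness.

For any real symmetric $\mb S$, the matrix $\mb U=(\mb I+\ii\mb S)(\mb I+\mb S^2)^{-1/2}$ is symmetric and unitary, and $\mb U^2=\Om_{\mb S}$. Write $\mb M=\mb V\mb U^*=\mb X+\ii\mb Y$ with real $\mb X$ and $\mb Y$. Then $\mb Y=(\mb C-\mb W\mb S)(\mb I+\mb S^2)^{-1/2}$, and
\[
\Delta(\mb S)=\|\mb Y\|_F^2=\tfrac12\bigl(\|\mb M\|_F^2-\re\Tr(\mb M^\top\mb M)\bigr)=\tfrac12\bigl(T-\re\Tr(\Om_{\mb S}^*\Om\mb H)\bigr).
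\]
Since $\mb H$ is positive definite, $\re\Tr(\Om_{\mb S}^*\Om\mb H)\le\Tr\mb H$, with equality exactly when $\Om_{\mb S}=\Om$. This identifies the minimizer.

At the minimizer, $\mb M^\top\mb M=\mb U^*\Om\mb H\mb U^*=\mb U\mb H\mb U^*$. This matrix is symmetric and Hermitian positive definite, hence real. Therefore $\mb X^\top\mb X-\mb Y^\top\mb Y$ is positive definite and $\mb X^\top\mb Y$ is antisymmetric. From $\mb M\mb M^*=\mb V\mb V^*$ we get $\mb D=\mb X\mb Y^\top-\mb Y\mb X^\top$, and so
\[
\|\mb D\|_F^2=2\Tr(\mb X^\top\mb X\,\mb Y^\top\mb Y)-2\Tr\bigl((\mb X^\top\mb Y)^2\bigr)\ge2\Tr\bigl((\mb Y^\top\mb Y)^2\bigr)\ge\frac2d\|\mb Y\|_F^4 .
\]
By Lemma~\ref{lem:cycle}, this says that $\Delta(\mb S)\le\varepsilon T$.
\end{proof}

\subsection{$\mb S$ as a random matrix}
\begin{lemma}\label{lem:law}
Under Assumption~\ref{as:iso}, the hypotheses of Lemma~\ref{lem:fit} hold almost surely. The matrix $\mb S$ is independent of $(\Gamma,T)$, and its unordered eigenvalues have density proportional to
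\begin{equation}
\prod_{a<b}|\lambda_a-\lambda_b|\ \prod_a(1+\lambda_a^2)^{-(d+1)/2}.\label{eq:cauchy}
\end{equation}
\end{lemma}
\begin{proof}
The determinant of $\mb V^\top\mb V$ is a polynomial in the coordinates of the vectors. It is nonzero when $\mb C=\mb 0$ and $\mb W$ has rank $d$, which is possible because $n>d$. Hence it is nonzero almost surely.

Let $\mb G$ be a $d\times d$ unitary matrix. Multiplying the row $\mb w_i^\top+\ii\mb c_i^\top$ by $\mb G$ is a rotation of $\R^{2d}$, and doing so for all $i$ replaces $\mb V$ by $\mb V\mb G$. Thus $\mb V\mb G$ has the same law as $\mb V$. This replacement leaves $\mb V\mb V^*$ unchanged. It turns $\Om$ into $\mb G^\top\Om\mb G$, because
\[
\mb G^\top\mb V^\top\mb V\mb G=(\mb G^\top\Om\mb G)(\mb G^*\mb H\mb G).
\]
Now take $\mb G$ Haar distributed and independent of $\mb V$. For fixed $\mb V$, write $\Om=\mb U^\top\mb U$ with $\mb U$ unitary. Then $\mb G^\top\Om\mb G=(\mb U\mb G)^\top(\mb U\mb G)$ has the law of $\mb G^\top\mb G$, whatever $\mb V$ is. Since $(\mb V\mb V^*,\Om)$ has the same law as $(\mb V\mb V^*,\mb G^\top\Om\mb G)$, the matrix $\Om$ is independent of $\mb V\mb V^*$ and distributed as $\mb G^\top\mb G$.

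This law is the circular orthogonal ensemble. Its eigenangles have density proportional to $\prod_{a<b}|e^{\ii\phi_a}-e^{\ii\phi_b}|$ on $(-\pi,\pi)^d$ \citep{Dys}. In particular, almost surely $-1$ is not an eigenvalue. The substitution $\lambda_a=\tan(\phi_a/2)$ gives \eqref{eq:cauchy}, since
\[
|e^{\ii\phi_a}-e^{\ii\phi_b}|=\frac{2|\lambda_a-\lambda_b|}{\sqrt{(1+\lambda_a^2)(1+\lambda_b^2)}},\qquad \mathrm d\phi_a=\frac{2\,\mathrm d\lambda_a}{1+\lambda_a^2}.
\]
Independence from $(\Gamma,T)$ follows from Lemma~\ref{lem:cycle}.
\end{proof}

By \eqref{eq:cauchy}, the singular values of $\mb S$ are almost surely positive and distinct. The opening assertion and part (a) of Theorem~\ref{th:main} are now proved. For part (d), note that $L$ counts the eigenangles of $\Om$ in a half circle. If $N$ is the number of eigenangles of the circular orthogonal ensemble in a fixed arc of length $\alpha\in(0,2\pi)$, then $\pi(N-d\alpha/2\pi)/\sqrt{2\ln d}$ converges in law to $\mathcal N(0,1)$. This theorem goes back to \citet{CL}, and the form quoted is Theorem~1.2 of \citet{Kil} with $\beta=1$. Taking $\alpha=\pi$ gives (d).

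\subsection{Concentration of the number of flipped dimensions}
Condition on $\Gamma$, $T$ and $s_1<\dots<s_d$, and write the eigenvalues of $\mb S$ as $\sigma_as_a$ with $\sigma_a=\pm1$. By Lemma~\ref{lem:law},
\begin{equation}
\Pr(\sigma_1,\ldots,\sigma_d)\propto\prod_{a<b}|\sigma_as_a-\sigma_bs_b|.\label{eq:signs}
\end{equation}
Define a symmetric $d\times d$ matrix $\mb K$ by
\[
K_{ab}=\frac{g_ag_b}{s_a+s_b},\qquad g_a=\Bigl(2s_a\prod_{b\ne a}t_{ab}^{-1}\Bigr)^{1/2},\qquad t_{ab}=\frac{|s_a-s_b|}{s_a+s_b}.
\]

\begin{lemma}\label{lem:bern}
The matrix $\mb K$ is positive definite. Its eigenvalues $\mu_1\ge\dots\ge\mu_d$ satisfy $\mu_a\mu_{d+1-a}=1$, and
\begin{equation}
\E[z^L]=\prod_{a=1}^d\frac{1+z\mu_a}{1+\mu_a}.\label{eq:pgf}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal I=\{a:\sigma_a=-1\}$. After division by $\prod_{a<b}|s_a-s_b|$, the weight in \eqref{eq:signs} becomes $\prod_{a\in\mathcal I,\,b\notin\mathcal I}t_{ab}^{-1}$. By Cauchy's determinant formula, the principal minor of $\mb K$ on $\mathcal I$ has the same value:
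\[
\det\mb K_{\mathcal I}=\prod_{a\in\mathcal I}\frac{g_a^2}{2s_a}\prod_{\substack{a,b\in\mathcal I\\a<b}}t_{ab}^2=\prod_{a\in\mathcal I,\,b\notin\mathcal I}t_{ab}^{-1}.
\]
All principal minors are positive, so $\mb K$ is positive definite. The identity $\sum_{\mathcal I}z^{|\mathcal I|}\det\mb K_{\mathcal I}=\det(\mb I+z\mb K)$ gives \eqref{eq:pgf}. A set and its complement have equal weights, so this polynomial is palindromic. Its multiset of roots $\{-1/\mu_a\}$ is therefore invariant under inversion, which gives $\mu_a\mu_{d+1-a}=1$.
\end{proof}

\begin{remark}
The lemma says that the negative signs form a determinantal process, and \eqref{eq:pgf} is the usual Bernoulli decomposition of the size of such a process \citep{HKPV}. Only \eqref{eq:signs} is used from here on. Hence \eqref{eq:exact}--\eqref{eq:theta} hold, given the singular values, for every random symmetric matrix whose density is a function of its singular values.
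\end{remark}

We quote two facts from \citet[Theorem~2.1, and the display after Corollary~3.2]{BT}. First, let $\mb A$ be a symmetric matrix with spectrum in $[1,\kappa]$, and let $\mb A\mb X+\mb X\mb A$ have rank one. Then the $(a+r)$-th largest singular value of $\mb X$ is at most $\zeta_r(\kappa)$ times the $a$-th. Second,
\begin{equation}
\zeta_r(\kappa)\le4e^{-\gamma r},\qquad\gamma=\pi^2/\ln(4\kappa).\label{eq:zol}
\end{equation}
For $\mb A=\diag(s_1,\ldots,s_d)/s_1$ we have $\mb A\mb K+\mb K\mb A=\mb g\mb g^\top/s_1$, and thus
\begin{equation}
\mu_{a+r}\le\zeta_r(\kappa)\,\mu_a.\label{eq:gap}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
By \eqref{eq:pgf}, $L$ has the law of a sum of independent Bernoulli variables with odds $\mu_1,\ldots,\mu_d$. For $r$ as in the theorem put $\theta_r=\mu_{(d+1+r)/2}$, so that $\mu_{(d+1-r)/2}=1/\theta_r$. Call the two corresponding variables $B_r$ and $1-B_r'$. If $d$ is odd, the remaining variable has odds $1$, and we call it $B_0+\frac12$. This is the stated representation. Taking $a=(d+1-r)/2$ in \eqref{eq:gap} gives $\theta_r\le\zeta_r(\kappa)/\theta_r$, which is \eqref{eq:theta}.
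\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The function $(x-\sqrt\kappa)^r/(x+\sqrt\kappa)^r$ shows that $\zeta_r(\kappa)\le\rho^{2r}$, so $\theta_r\le\rho^r$. If $|L-d/2|\ge1$, then some $B_r$ or $B_r'$ with $r\ge1$ equals $1$. The probability of this is at most
\[
2(\rho+\rho^3+\rho^5+\cdots)=\frac{2\rho}{1-\rho^2}=\frac{\kappa-1}{2\sqrt\kappa},
\]
which proves \eqref{eq:exact}.

For \eqref{eq:tail}, let $\psi(y)=\ln\E[e^{y(L-d/2)}]$. Then $\psi(0)=\psi'(0)=0$ by (c), and \eqref{eq:pgf} gives
\[
\psi''(y)=\sum_a f(e^y\mu_a),\qquad f(x)=\frac{x}{(1+x)^2}.
\]
The function $f$ increases on $[0,1]$, and $f(1/x)=f(x)$. List the numbers $e^y\mu_a$ that are at most $1$ in decreasing order, indexed by $r=0,1,\ldots$ By \eqref{eq:zol} and \eqref{eq:gap}, the $r$-th of them is at most $\min\{1,4e^{-\gamma r}\}$. The same holds for the reciprocals of the numbers $e^y\mu_a$ that exceed $1$. Since $f(1)=\frac14$ and $\int_0^\infty f(e^{-x})\,\mathrm dx=\frac12$, we obtain for every real $y$
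\begin{align*}
\psi''(y)&\le2\Bigl(\frac14+\int_0^\infty f\bigl(\min\{1,4e^{-\gamma x}\}\bigr)\,\mathrm dx\Bigr)=\frac12+\frac2\gamma\Bigl(\frac{\ln4}{4}+\frac12\Bigr)\\
&=\frac12+\frac{1+\ln2}{\pi^2}\ln(4\kappa)\le\frac{3+\ln\kappa}{4}.
\end{align*}
The last step uses $(1+\ln2)/\pi^2<0.18$ and $0.18\ln4<\frac14$. Hence $\psi(y)\le(3+\ln\kappa)y^2/8$, and Chernoff's bound gives \eqref{eq:tail}.
\end{proof}

\begin{remark}
The exact form of the prior matters little. Suppose that another prior has a density with respect to that of Assumption~\ref{as:iso}, and that this density varies by a factor of at most $\Lambda$. By Bayes' formula, \eqref{eq:exact} and \eqref{eq:tail} hold with their right sides multiplied by $\Lambda$. For bounded $\kappa$ we still get $L/d\to\frac12$ in probability as long as $\ln\Lambda=o(d^2)$.
\end{remark}

\section{Proof of Theorem~\ref{th:orth}}
The cycle defects determine $\mb Q$ up to a choice of signs on its planes of rotation. We first find the law of these signs. They repel more strongly than in \eqref{eq:signs}, so the argument of Lemma~\ref{lem:bern} does not apply. Instead we pass to their partial sums and use a reflection argument.

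\subsection{The signs of the rotation planes}
Let $\mb A=\frac12(\mb Q-\mb Q^\top)$. Substituting $\mb c_i=\mb Q\mb w_i$ into \eqref{eq:gamma} gives
\begin{equation}
\Gamma_{ijk}=2(\mb w_j-\mb w_i)^\top\mb A(\mb w_k-\mb w_i).\label{eq:gammaA}
\end{equation}
The differences $\mb w_j-\mb w_1$ span $\R^d$, so $\Gamma$ and $\mb A$ determine each other. In particular $\Gamma$ determines $\delta=\|\mb A\|$.

Condition on $\det\mb Q$. Put $f_-=(1-\det\mb Q)/2$, and define $f_+\in\{0,1\}$ and $m\ge1$ by $d=2m+f_++f_-$. Weyl's integration formula \citep[Theorem~3.1]{Mec} states that the spectrum of $\mb Q$ consists of $f_+$ eigenvalues $1$, of $f_-$ eigenvalues $-1$, and of $m$ pairs $e^{\pm\ii\phi_a}$, whose angles have density on $(0,\pi)^m$ proportional to
\begin{equation}
\prod_{a<b}(\cos\phi_a-\cos\phi_b)^2\prod_a(1-\cos\phi_a)^{f_+}(1+\cos\phi_a)^{f_-}.\label{eq:weyl}
\end{equation}
Write $\cos\phi_a=q_ax_a$ with $q_a=\pm1$ and $x_a\ge0$. Almost surely we can order the pairs so that $1>x_1>\dots>x_m>0$. Put $x_0=1$ and $q_0=(f_+-f_-)/2$. The nonzero singular values of $\mb A$ are the numbers $\sqrt{1-x_a^2}$, each taken twice. Hence $\Gamma$ determines the $x_a$, and
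\begin{equation}
\delta=\sqrt{1-x_m^2}<1,\qquad\tau^2=\frac{1-x_m}{1+x_m},\qquad\frac d2-L=q_0+q_1+\dots+q_m.\label{eq:dict}
\end{equation}

The matrix $\mb R$ acts as $q_a\mb I$ on the $a$-th plane and agrees with $\mb Q$ on the real eigenvectors. Thus $\|\mb Q-\mb R\|^2=2(1-x_m)\le4\tau^2$ and $L\equiv f_-\pmod2$. This proves part (a).

\begin{lemma}\label{lem:planes}
Conditionally on $\Gamma$ and $\det\mb Q$,
\begin{equation}
\Pr(q_1,\ldots,q_m)\propto\prod_{0\le a<b\le m}\Bigl(\frac{x_a-x_b}{x_a+x_b}\Bigr)^{q_aq_b}.\label{eq:ising}
\end{equation}
\end{lemma}
\begin{proof}
The law of $\mb Q$ is invariant under conjugation. We may therefore take $\mb Q=\mb O\mb B\mb O^\top$, where $\mb O$ is an independent Haar orthogonal matrix and $\mb B$ is block diagonal, with the rotations by $\phi_1,\ldots,\phi_m$ followed by the real eigenvalues. Then $\mb A$ is a function of $\mb O$ and the numbers $\sin\phi_a=\sqrt{1-x_a^2}$. So, given the $x_a$, the signs are independent of $\mb A$, and their law can be read from \eqref{eq:weyl}. For $1\le a<b$,
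\[
(q_ax_a-q_bx_b)^2=(x_a^2-x_b^2)\Bigl(\frac{x_a-x_b}{x_a+x_b}\Bigr)^{q_aq_b},
\]
and for $b\ge1$,
\[
(1-q_bx_b)^{f_+}(1+q_bx_b)^{f_-}=(1-x_b^2)^{(f_++f_-)/2}\Bigl(\frac{x_0-x_b}{x_0+x_b}\Bigr)^{q_0q_b}.
\]
The first factor on each right side does not depend on the signs.
\end{proof}

\subsection{A reflection inequality}
The second step of the next proof is the embedded Ising argument for random surfaces with monotone potentials \citep{CP}. It ends with the first inequality of \citet{Grif}.

\begin{lemma}\label{lem:refl}
Under \eqref{eq:ising}, the quantity $\tau^{-k^2}\Pr(q_0+\dots+q_m=k)$ is a non-increasing function of $|k|$ on $q_0+m+2\Z$.
\end{lemma}
\begin{proof}
\emph{Step 1: partial sums.} Put $u_a=-\frac12\ln x_a$ for $0\le a\le m$, and $u_{-1}=-\infty$, $u_{m+1}=\infty$. Let $v(u)=-\ln\tanh u$. Then $(x_a-x_b)/(x_a+x_b)=e^{-v(u_b-u_a)}$ for $a<b$. We have $v'(u)=-2/\sinh2u$, so $v''>0$, and both $v$ and $v'$ vanish at infinity. For $0\le a<b\le m$ define
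\[
J_{ab}=\int_{u_{a-1}}^{u_a}\int_{u_b}^{u_{b+1}}v''(z-y)\,\mathrm dz\,\mathrm dy\ \ge0.
\]
Integrating over $y<u_a$ and $z>u_b$ gives $v(u_b-u_a)=\sum_{a'\le a,\,b'\ge b}J_{a'b'}$. In particular all $J_{ab}$ are finite, and $J_{0m}=v(u_m)=-2\ln\tau$ by \eqref{eq:dict}. Let $h_{-1}=0$ and $h_a=q_0+\dots+q_a$. Exchanging the order of summation,
\[
\sum_{a<b}q_aq_b\,v(u_b-u_a)=\sum_{a<b}J_{ab}\sum_{a\le a'<b'\le b}q_{a'}q_{b'}=\frac12\sum_{a<b}J_{ab}(h_b-h_{a-1})^2+\text{const},
\]
because the squares $q_a^2$ are constants. The term $(a,b)=(0,m)$ contributes the factor $\tau^{h_m^2}$ to the weight \eqref{eq:ising}. Therefore $\tau^{-k^2}\Pr(h_m=k)$ is proportional to
\begin{equation}
N(k)=\sum_{h:\,h_m=k}\ \prod_{-1\le a<b\le m}F_{ab}(|h_b-h_a|).\label{eq:N}
\end{equation}
The sum is over $h_a\in q_0+a+2\Z$ for $0\le a\le m$, with $h_{-1}=0$, and the functions $F_{ab}$ are as follows:
\begin{itemize}
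\item $F_{-1,0}$ is the indicator of $[0,\frac12]$, which forces $h_0=q_0$;
\item $F_{a-1,a}$ for $a\ge1$ is the indicator of $[0,1]$, which forces $h_a-h_{a-1}=\pm1$;
\item $F_{-1,m}=1$, and $F_{ab}(y)=\exp(-J_{a+1,b}\,y^2/2)$ for all other pairs with $b\ge a+2$.
\end{itemize}
Each $F_{ab}$ is nonnegative and non-increasing on $[0,\infty)$.

\emph{Step 2: reflection.} Take distinct $k,k'\in q_0+m+2\Z$ with $|k|\ge|k'|$. We must show that $N(k)\le N(k')$. Let $\nu=(k+k')/2$ and $\omega=\sign(k-k')$, so that $\omega\nu\ge0$. Since $\nu\in q_0+\Z$, the map $h\mapsto2\nu-h$ preserves each of the sets $q_0+a+2\Z$. Write
\[
h_a=\nu-\omega\,\xi_ar_a,\qquad r_a=|h_a-\nu|,\quad\xi_a=\pm1.
\]
The condition $h_{-1}=0$ corresponds to $r_{-1}=|\nu|$ and $\xi_{-1}=1$. The values $h_m=k'$ and $h_m=k$ both have $r_m=|k-k'|/2>0$, with $\xi_m=1$ and $\xi_m=-1$ respectively.

Group the terms of $N(k')-N(k)$ by $(r_0,\ldots,r_m)$. Within a group, every choice of $\xi_0,\ldots,\xi_m$ respects the lattice conditions. Moreover $F_{ab}(|h_b-h_a|)=F^+_{ab}+F^-_{ab}\,\xi_a\xi_b$, where
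\[
F^\pm_{ab}=\tfrac12\bigl(F_{ab}(|r_a-r_b|)\pm F_{ab}(r_a+r_b)\bigr)\ge0.
\]
The contribution of the group is thus
\[
2^{-\#\{a\ge0:\,r_a=0\}}\sum_{\xi_0,\ldots,\xi_m=\pm1}\xi_m\prod_{-1\le a<b\le m}\bigl(F^+_{ab}+F^-_{ab}\,\xi_a\xi_b\bigr).
\]
Expand the product. Every monomial in $\xi_0,\ldots,\xi_m$ has a nonnegative coefficient, and its sum over the signs is $0$ or $2^{m+1}$. So each group contributes a nonnegative amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:orth}(b)]
Inequality \eqref{eq:orth} follows from \eqref{eq:dict} and Lemmas~\ref{lem:planes} and~\ref{lem:refl}. Let $k_0\in\{0,\frac12,1\}$ be the least absolute value of an element of $q_0+m+2\Z$. By \eqref{eq:orth}, $\Pr(|L-d/2|>k_0)$ is at most the sum of $\tau^{k^2-k_0^2}$ over the elements $k$ with $|k|>k_0$. In the three cases this sum equals
\[
2\sum_{j\ge1}\tau^{4j^2},\qquad\sum_{j\ge1}\tau^{j(j+1)},\qquad2\sum_{j\ge1}\tau^{4j(j+1)}.
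\]
The second is at most $\tau^2/(1-\tau^2)$. The other two are at most $2\tau^4/(1-\tau^4)\le\tau^2/(1-\tau^2)$.
\end{proof}

\subsection{Exact symmetry selects the parity}
\begin{proof}[Proof of Theorem~\ref{th:orth}(c)]
By \eqref{eq:gammaA}, $\max|\Gamma_{ijk}|$ is a norm of the antisymmetric matrix $\mb A$, so it is comparable to $\delta$. It therefore suffices to find the order of $\Pr(L=l,\ \delta\le\eta)$.

The value $l$ determines $\det\mb Q$, and hence $f_\pm$. Write $d-l=2m_++f_+$ and $l=2m_-+f_-$. The event says that $m_+$ angles lie within $\arcsin\eta$ of $0$ and the other $m_-$ lie within $\arcsin\eta$ of $\pi$. Let $y_a$ be the distance from $\phi_a$ to the nearer endpoint. For $\eta\le\frac12$, the density \eqref{eq:weyl} on this event is comparable to the product, over the two groups, of $\prod_{a<b}(y_a^2-y_b^2)^2\prod_ay_a^{2f_\pm}$. By homogeneity, the integral over one group is a positive constant times $\arcsin\eta$ raised to the power
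\[
m_\pm+2m_\pm(m_\pm-1)+2m_\pm f_\pm=\binom{2m_\pm+f_\pm}{2}.
\]
Hence
\[
\Pr(L=l,\ \delta\le\eta)\asymp\eta^{\binom l2+\binom{d-l}2}=\eta^{(l-d/2)^2+d^2/4-d/2}.
\]
Dividing by the sum over $l$ gives the claim, since $(l-d/2)^2$ minus its minimum over $l$ equals $\lfloor(l-d/2)^2\rfloor$.
\end{proof}

\section{Sharpness of the bounds}
The conditional laws \eqref{eq:signs} and \eqref{eq:ising} are continuous in their parameters. The examples below therefore persist, up to an arbitrarily small error, on sets of positive probability.

\begin{proposition}\label{pr:sharp}
In (i) and (ii), fix $\kappa>1$ and take suprema over singular values with $s_d/s_1=\kappa$.
\begin{enumerate}
\item[(i)] For every $d$ and every $r$ in Theorem~\ref{th:main}(c), $\sup\theta_r=\sqrt{\zeta_r(\kappa)}$.
\item[(ii)] For every even $d$, $\sup\Pr(L\ne d/2)\ge(\kappa-1)/(2\kappa)$. Thus \eqref{eq:exact} is sharp up to the factor $\sqrt\kappa$.
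\item[(iii)] In \eqref{eq:tail}, the term $3+\ln\kappa$ cannot be replaced by a non-decreasing function of $\kappa$ that is $o(\ln\kappa)$.
\item[(iv)] For every odd $d\ge3$, the bound $\tau^2/(1-\tau^2)$ in Theorem~\ref{th:orth}(b) cannot be lowered below $\tau^2/(1+\tau^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) First let $d=r+1$. Zolotarev's classical solution \citep[see][]{Wach} provides a polynomial $P(x)=\prod_{j=1}^r(z_j-x)$ with all $z_j>0$, and points $1=s_1<\dots<s_d=\kappa$, such that $P(s_b)/P(-s_b)=(-1)^{b-1}\sqrt{\zeta_r(\kappa)}$. Take these points as the singular values, and put $\Pi_a=\prod_c(s_a+s_c)$. Lagrange interpolation gives
\[
P(-s_a)=\sum_bP(s_b)\prod_{c\ne b}\frac{s_a+s_c}{s_c-s_b}=\sqrt{\zeta_r(\kappa)}\,\sum_b\frac{\Pi_a}{s_a+s_b}\,\frac{g_b^2}{\Pi_b}\,P(-s_b).
\]
So the vector with positive entries $g_aP(-s_a)/\Pi_a$ is an eigenvector of $\mb K$ with eigenvalue $\zeta_r(\kappa)^{-1/2}$. By the Perron--Frobenius theorem this eigenvalue is $\mu_1$. Hence $\theta_r=\mu_d=\sqrt{\zeta_r(\kappa)}$.

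To increase $d$ by $2$, insert two singular values that tend to a common new point $s\in(1,\kappa)$. In \eqref{eq:signs}, the patterns in which they have equal signs get weight tending to $0$. In the other patterns the old weight is multiplied, in the limit, by $2s\prod_a|s^2-s_a^2|$, which does not depend on the signs. Thus $\E[z^L]$ is multiplied by $z$ in the limit. One of its roots tends to $0$, one tends to $-\infty$, and the rest tend to the old roots. In particular $\theta_r$ tends to its old value.

(ii) For $d=2$, \eqref{eq:signs} gives $\Pr(L\ne1)=(s_2-s_1)/(2s_2)=(\kappa-1)/(2\kappa)$. For larger $d$, insert pairs as in (i).

(iii) Each unordered eigenangle of $\Om$ is uniform, so each unordered eigenvalue of $\mb S$ is standard Cauchy. With probability at least $1-2/d$, all $s_a$ therefore lie in $[d^{-2},d^2]$, and then $\kappa\le d^4$. The improved bound would give $(L-d/2)/\sqrt{\ln d}\to0$ in probability, contradicting Theorem~\ref{th:main}(d).

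(iv) For $d=3$, \eqref{eq:ising} gives $\Pr(|L-d/2|=\frac32)=\tau^2/(1+\tau^2)$. To increase $d$ by $2$, replace $q_0$ by $-q_0$ and insert a new point $x$ tending to $x_0=1$. In the limit its sign is forced to be $2q_0$. The two act together as the old $q_0$, so the law of $L-d/2$ tends to the old one.
\end{proof}

\section{Weight tying in the skip-gram model}
\citet{AT} tie the embeddings with a mask $\mb q$ of $d$ independent random signs, setting $\mb c_i=\diag(\mb q)\mb w_i$. The number of minus signs in such a mask fluctuates on the scale $\sqrt d$, much more than $L$ does. In the setting of Theorem~\ref{th:main}, call a mask $\mb q\in\{\pm1\}^{d'}$ \emph{lossless} if there are vectors $\mb y_1,\ldots,\mb y_n\in\R^{d'}$ with
\[
\mb y_j^\top\diag(\mb q)\,\mb y_i=(\mb w_j-\bar{\mb w})^\top\mb S\,(\mb w_i-\bar{\mb w})\qquad\text{for all }i,j.
\]
Call a mask \emph{balanced} if exactly half of its entries are $-1$.

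\begin{corollary}
Let $d$ be even, and condition as in Theorem~\ref{th:main}(b). An independent uniformly random mask of length $d$ is lossless with probability at most $\sqrt{2/(\pi d)}$. A balanced mask of length $d$ is lossless with probability at least $1-(\kappa-1)/(2\sqrt\kappa)$. A balanced mask of length $d+2k$, where $k\ge0$, is lossless with probability at least $1-2\exp\bigl(-2(k+1)^2/(3+\ln\kappa)\bigr)$.
\end{corollary}
\begin{proof}
Almost surely $\mb W$ has rank $d$, so the matrix to be represented has $d-L$ positive and $L$ negative eigenvalues. By Sylvester's law of inertia, a mask is lossless if and only if it has at least $d-L$ plus signs and at least $L$ minus signs. For a random mask of length $d$ this has probability at most $\binom d{d/2}2^{-d}\le\sqrt{2/(\pi d)}$. For a balanced mask of length $d+2k$ it means that $|L-d/2|\le k$, and we apply \eqref{eq:exact} and \eqref{eq:tail}.
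\end{proof}

\section{Conclusion}
Symmetry of the context window makes context vectors reflections of word vectors in suitable coordinates, but it permits any number of flipped dimensions. The one half comes from repulsion between eigenvalues of equal sign. This repulsion is strong enough to give an error that does not depend on $d$, without assuming that the two embeddings are orthogonally or even linearly related. Our theorems describe typical embeddings under the stated priors. Whether embeddings trained on a given corpus are typical in this sense is an empirical question, which can now be tested by computing $L$ and $\kappa$ and comparing them with \eqref{eq:tail}.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2016)]{Arora}
Arora, S., Li, Y., Liang, Y., Ma, T., \& Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. \emph{Transactions of the ACL}, 4, 385--399.

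\bibitem[Assylbekov and Takhanov(2019)]{AT}
Assylbekov, Z., \& Takhanov, R. (2019). Context vectors are reflections of word vectors in half the dimensions. \emph{Journal of Artificial Intelligence Research}, 66, 225--242. arXiv:1902.09859.

\bibitem[Beckermann and Townsend(2017)]{BT}
Beckermann, B., \& Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM Journal on Matrix Analysis and Applications}, 38, 1227--1248. arXiv:1609.09494.

\bibitem[Bornemann and Forrester(2016)]{BF}
Bornemann, F., \& Forrester, P.~J. (2016). Singular values and evenness symmetry in random matrix theory. \emph{Forum Mathematicum}, 28. arXiv:1503.07383.

\bibitem[Bornemann and La~Croix(2015)]{BL}
Bornemann, F., \& La~Croix, M. (2015). The singular values of the GOE. \emph{Random Matrices: Theory and Applications}, 4. arXiv:1502.05946.

\bibitem[Borot and Guionnet(2024)]{BG}
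Borot, G., \& Guionnet, A. (2024). Asymptotic expansion of $\beta$ matrix models in the multi-cut regime. \emph{Forum of Mathematics, Sigma}, 12.

\bibitem[Carrington et~al.(2019)]{Carr}
Carrington, R., Bharath, K., \& Preston, S. (2019). Invariance and identifiability issues for word embeddings. In \emph{Proceedings of NeurIPS}. arXiv:1911.02656.

\bibitem[Cohen-Alloro and Peled(2020)]{CP}
Cohen-Alloro, O., \& Peled, R. (2020). Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. \emph{Annals of Applied Probability}, 30. arXiv:1711.00259.

\bibitem[Costin and Lebowitz(1995)]{CL}
Costin, O., \& Lebowitz, J.~L. (1995). Gaussian fluctuation in random matrices. \emph{Physical Review Letters}, 75, 69--72.

\bibitem[Dyson(1962)]{Dys}
Dyson, F.~J. (1962). Statistical theory of the energy levels of complex systems. I. \emph{Journal of Mathematical Physics}, 3, 140--156.

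\bibitem[Griffiths(1967)]{Grif}
Griffiths, R.~B. (1967). Correlations in Ising ferromagnets. I. \emph{Journal of Mathematical Physics}, 8, 478--483.

\bibitem[Hough et~al.(2006)]{HKPV}
Hough, J.~B., Krishnapur, M., Peres, Y., \& Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probability Surveys}, 3, 206--229.

\bibitem[Karkada et~al.(2026)]{Kark}
Karkada, D., Korchinski, D.~J., Nava, A., Wyart, M., \& Bahri, Y. (2026). Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029.

\bibitem[Killip(2008)]{Kil}
Killip, R. (2008). Gaussian fluctuations for $\beta$ ensembles. \emph{International Mathematics Research Notices}. arXiv:math/0703140.

\bibitem[Marino et~al.(2014)]{Mar}
Marino, R., Majumdar, S.~N., Schehr, G., \& Vivo, P. (2014). Index distribution of Cauchy random matrices. \emph{Journal of Physics A}, 47. arXiv:1312.2211.

\bibitem[Meckes(2019)]{Mec}
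Meckes, E.~S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Mikolov et~al.(2013)]{Mik}
Mikolov, T., Sutskever, I., Chen, K., Corrado, G.~S., \& Dean, J. (2013). Distributed representations of words and phrases and their compositionality. In \emph{Proceedings of NeurIPS}, 3111--3119.

\bibitem[Press and Wolf(2017)]{PW}
Press, O., \& Wolf, L. (2017). Using the output embedding to improve language models. In \emph{Proceedings of EACL}, 157--163.

\bibitem[Shcherbina(2013)]{Shch}
Shcherbina, M. (2013). Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime. \emph{Journal of Statistical Physics}, 151. arXiv:1205.7062.

\bibitem[Sinkhorn(1967)]{Sink}
Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74, 402--405.

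\bibitem[Tezekbayev et~al.(2020)]{Tez}
Tezekbayev, M., Assylbekov, Z., \& Takhanov, R. (2020). Semantics- and syntax-related subvectors in the skip-gram embeddings. In \emph{Proceedings of AAAI}. arXiv:1912.13413.

\bibitem[Wachspress(2013)]{Wach}
Wachspress, E. (2013). \emph{The ADI Model Problem}. Springer.

\end{thebibliography}

\end{document}
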